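# Length-Bounded Paths Interdiction in Undirected Networks: Ratios Independent of the Number of Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Length-bounded Paths Interdiction in Continuous Domain (cLPI) asks for the least total impact on the nodes of a network that raises the distance of every target pair to a threshold $T$. Nguyen and Thai reach distance $(1-\varepsilon)T$ at $O(\ln(|\mathcal F|/\varepsilon))$ times the optimal cost, where $\mathcal F$ is the set of initially short paths. This ratio can be of order $n\log n$ on $n$ nodes.

For undirected networks, we reach the same distance with ratio $\varepsilon^{-1}2^{O(\sqrt{\log n})}$. We also obtain ratio $\varepsilon^{-1}\Delta\log^{O(1)}n$, where $\Delta$ bounds the degree of the nodes that respond to impact. For fixed $\varepsilon$, the ratio is therefore polylogarithmic in bounded-degree networks, and in all undirected networks when impacts act on links. The number of pairs is arbitrary. The weight functions need only be monotone and accessible through inverse queries. The algorithm is randomized and runs in time polynomial in the input size and $1/\varepsilon$.

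## I. Introduction

A network can stay connected and still fail its users, because the routes that remain are too slow. Nguyen and Thai [1] proposed cLPI to measure how much interference such a failure requires. An impact $x_v$ on node $v$ gives it weight $f_v(x_v)$. The task is to minimize $\sum_v x_v$ while making every path between a target pair weigh at least $T$.

Their strongest guarantee [1, Theorem 5] is distance $(1-\varepsilon)T$ at cost $O(\ln(|\mathcal F|/\varepsilon))\cdot\mathrm{OPT}$. The proof treats the short paths as elements to be covered, so the bound weakens as routes multiply. The term $\ln|\mathcal F|$ can be $\Theta(n)$ at bounded degree and $\Theta(n\log n)$ in general.

This paper removes the dependence on $\mathcal F$ in undirected networks. In place of paths, we list polynomially many *potentials*, which are functions whose differences certify lower bounds on distances. We round them in at most logarithmically many stages. Each stage loses a factor so close to one that the product of the losses is bounded.

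**Contributions.**

- For undirected cLPI with any number of pairs, we reach distance $(1-\varepsilon)T$ with ratio $\varepsilon^{-1}\min\{\Delta\log^{O(1)}n,\ 2^{O(\sqrt{\log n})}\}$ (Theorem 1). The weight functions are accessed by inverse queries.
- When impacts act on links, the ratio is $\varepsilon^{-1}\log^{O(1)}n$ at any degree. This includes undirected length-bounded multicut with arbitrary lengths and costs (Corollary 1).
- The running time is polynomial in the input size and $1/\varepsilon$, however large $\mathcal F$ is.

For fixed $\varepsilon$, the worst-case ratio thus falls from $O(n\log n)$ to $n^{o(1)}$. The bound of [1] remains smaller when $\mathcal F$ is small or $\varepsilon$ is tiny, and one can run both algorithms and keep the cheaper output. The analysis in [1] also applies to directed networks, where our ratios are impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our exponents are large, and we make no experimental claim.

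**Organization.** Section II discusses applications and earlier work. Section III states the result and sets up the framework. Sections IV and V present its two oracles and complete the proof. Section VI concludes.

## II. Application and Related Work

### A. cLPI in network performance assessment

Suppose an algorithm of ratio $\alpha$ returns total impact $W$. An operator then knows that impact $W$ brings all critical routes within a factor $1-\varepsilon$ of the latency limit, and that no impact below $W/\alpha$ brings them all to the limit. The ratio is thus the uncertainty of the assessment. Impacts on links fit the same model, since each link can be subdivided by a node that carries its weight function.

### B. Existing algorithms

The closest work is [1] and its discrete predecessor on QoS degradation [2]. The latter has ratio $O(h_{\max}\ln n+\ln T)$, where $h_{\max}$ bounds the hops of a short path. The ratios of Kuhnle, Crawford and Thai [3] for length-bounded multicut also grow with $h_{\max}$ or polynomially with $n$.

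For one pair and unit lengths, Baier et al. [4] give ratios $O(\sqrt n)$ for node removal and $O(n^{2/3})$ for edge removal. Chlamtáč and Kolman [5] improve the constants for fixed thresholds. Exact algorithms exist under treewidth and length restrictions [6], and fractional length-bounded cuts can be approximated efficiently [7]. Without a length bound, undirected multicut has ratio $O(\log|S|)$ for a set $S$ of pairs [8]. We know of no published subpolynomial ratio for undirected cLPI.

Lee [9] rules out constant bicriteria ratios for one undirected pair under the Unique Games Conjecture. Chuzhoy and Khanna [10] show that directed multicut is hard to approximate within $2^{\Omega(\log^{1-c}n)}$ for every $c>0$, under randomized reductions. That problem embeds in directed cLPI for every $\varepsilon<1$: give the original nodes weight zero, and subdivide each arc by a node of weight $T\cdot\mathbf 1[x\ge1]$. This explains our restriction to undirected networks.

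The usual path-covering relaxation cannot give our result. Take a chain of $r$ stages, with $r\ge3$ odd and $T=r/2$. Each stage offers two parallel nodes. One has constant weight 1, and the other has weight $T\cdot\mathbf 1[x\ge1]$. Putting $2/r$ on every node of the second kind covers all short paths fractionally at cost 2. Yet reaching distance $(1-\varepsilon)T$ costs at least $(1-\varepsilon)r/2$. Here $\Delta=2$ and $|\mathcal F|=2^{r-1}$.

We borrow several tools:

- Exponential shifts and their tie bound come from Miller et al. [11], [12].
- Carving balls of random radii follows Linial and Saks [13] and Bartal [14].
- Amplifying a subproblem and then subsampling it resembles the rounding of Garg, Konjevod and Ravi [15].
- Our relaxation is in the spirit of Sherali and Adams [16]. The idea of generating only the part that rounding reads is developed by Guruswami and Sinop [17], with a different convergence argument.
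- Doubly exponential classes of ball sizes go back to Seymour [18].

## III. Preliminaries

### A. Problem formulation

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes. Each node has a nondecreasing function $f_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Under an impact vector $\mathbf x\ge0$, a path $P$ has length $\sum_{v\in P}f_v(x_v)$, and $d_{\mathbf x}$ denotes distance. Write $\|\mathbf x\|=\sum_vx_v$.

**Definition 1 (cLPI [1]).** The input is $G$, the functions $f_v$, a threshold $T>0$ and a set $S$ of pairs of distinct nodes. A vector $\mathbf x$ is *feasible* if $d_{\mathbf x}(s,t)\ge T$ for all $(s,t)\in S$. It is *$\varepsilon$-feasible* if these distances are at least $(1-\varepsilon)T$. The infimum of $\|\mathbf x\|$ over feasible vectors is $\mathrm{OPT}$.

We assume that a feasible vector exists and that the functions support *inverse queries*. Given $v$ and a desired weight, such a query returns a rational impact that achieves at least this weight and is at most twice any other impact that does so. If the weight is unreachable, the query says so. The length of the answers counts toward the input size. As is customary, we allow sampling from uniform and exponential distributions.

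Let $\Delta\ge1$ bound the degree of every node whose function is not constant.

### B. General model of the solution

**Performance guarantee.**

**Theorem 1.** *Given a feasible undirected cLPI instance with inverse queries and $\varepsilon\in(0,1)$, a randomized algorithm returns, with probability at least $1-2^{-n}$, an $\varepsilon$-feasible vector $\mathbf x$ with*
$$\|\mathbf x\|\le O(\varepsilon^{-1})\cdot\min\Big\{\Delta\log^{O(1)}n,\ 2^{O(\sqrt{\log n})}\Big\}\cdot\mathrm{OPT}.$$
*Its running time is polynomial in the input size and $1/\varepsilon$.*

**Corollary 1.** *If the weight functions are placed on the edges of an undirected graph, the same holds with ratio $O(\varepsilon^{-1}\log^{O(1)}n)$, regardless of the degrees.*

*Proof.* Subdivide each edge by a node carrying its function, and give the original nodes weight zero. Then $\Delta=2$. ∎

Removal of an edge is modeled by a function that jumps from the edge's length to at least $T$ at the removal cost.

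**Levels.** Let $Q=\lceil4n/\varepsilon\rceil$. For $0\le\ell\le Q$, query the weight $\ell T/(Q+n)$, which we call *level* $\ell$. Let $c_v(\ell)$ be the least answer among levels at least $\ell$, or $\infty$ if there is none. Then $c_v$ is nondecreasing and $c_v(0)=0$.

A level vector $L$ has cost $\sum_vc_v(L_v)$. Write $L(P)=\sum_{v\in P}L_v$, and call $L$ *valid* if $L(P)\ge Q$ for every path joining a target pair. Let $B^*$ be the least cost of a valid vector.

Rounding the weights of a feasible vector down to levels gives a valid vector. Indeed, a simple path either contains a node of level $Q$ or loses at most $n$ units. Hence $B^*\le2\,\mathrm{OPT}$. Conversely, if $L(P)\ge(1-\varepsilon/2)Q$ for all target paths, then $x_v=c_v(L_v)$ is $\varepsilon$-feasible, because $Q/(Q+n)\ge1-\varepsilon/4$.

We will guess a budget $B\in[B^*,2B^*]$. Let $\ell_v^0$ be the largest level of $v$ with cost zero, and $\ell_v^1$ the largest with cost at most $B$. There is a valid vector of cost at most $B$ with $\ell_v^0\le L_v\le\ell_v^1$. If $f_v$ is constant, then $\ell_v^0=\ell_v^1$.

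**Points and potentials.** The elements of $X=V\cup E$ are *points*. Let $X_v$ consist of $v$ and its incident edges. Given $L$, join any two points of $X_v$ by a link of length $L_v$, and let $D$ be the resulting distance on $X$. For distinct nodes $s,t$, the value $D(s,t)$ is the minimum of $L(P)$ over paths joining them.

A *potential* is a real function $g$ on points. Put
$$\operatorname{osc}_v g=\max_{a,a'\in X_v}|g(a)-g(a')|.$$

**Parameters.** Logarithms are binary unless a base is shown. Let $N=\max\{Q,n^2,N_0\}$ for a large absolute constant $N_0$. Inequalities that hold for all large $N$ are used without comment. Choose $\eta$ so that $1/\eta$ is a power of two and $\log^{12}N\le1/\eta\le N^{1/4}$. Set
$$K=\eta^{-4},\qquad k^*=\lfloor\log_KQ\rfloor,\qquad i^*=\lceil4\log_KN\rceil,\qquad h=k^*+i^*,$$
$$I=\lceil\log(K^3/\varepsilon)\rceil,\qquad \pi=2^{-I},\qquad J=\lceil3\log N\rceil,\qquad p=(4J+3)\pi,$$
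$$\Gamma=\min\{2h(\Delta+1),\,2^{h+1}\}.$$
Then $|X|\le N$ and $I,J=O(\log N)$. Also $k^*+4\le h\le6\log_KN\le\log N$ and $N^4\le K^{i^*}\le N^5$.

**General framework.** The algorithm uses two oracles.

- *Potential Listing* builds and solves a linear program that describes a forest of fractional potentials.
- *Potential Rounding* turns these potentials into levels.

A fractional potential resembles an average of true potentials. A gentle slope in it may come from a rare large jump or from frequent small changes. The first kind should be concentrated, by multiplying the potential by $K$ and keeping a random $1/K$ fraction of its range. The second kind cannot be amplified, since the nodes may be unable to become that long. Each branching of the forest separates the two kinds near a chosen center.

## IV. Potential Listing Oracle

### A. The relaxation

The program has variables $y_v(\ell)\in[0,1]$ for $\mathbf 1[L_v>\ell]$, with $y_v(\ell)=0$ for $\ell\ge\ell_v^1$. It also has variables $q(a,a',\lambda)\in[0,1]$ for $\mathbf 1[D(a,a')>\lambda]$, where $0\le\lambda\le N^3$ is an integer.

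We require $y$ and $q$ to be nonincreasing in their last argument. We require $q$ to be symmetric in the points and zero when they coincide. The sum $\bar q(a,a',\lambda)=\sum_{\lambda'<\lambda}q(a,a',\lambda')$ stands for $\min\{D(a,a'),\lambda\}$. The basic constraints are
$$\sum_v\sum_{\ell_v^0\le\ell<\ell_v^1}\big(c_v(\ell+1)-c_v(\ell)\big)y_v(\ell)\le B,\tag{1}$$
$$q(s,t,Q-1)=1\ \ \text{for }(s,t)\in S,\qquad q(a,a',\lambda)\le y_v(\lambda)\ \ \text{for }a,a'\in X_v,\tag{2}$$
$$\begin{aligned}q(a,a'',\lambda+\lambda')&\le q(a,a',\lambda)+q(a',a'',\lambda'),\\ \bar q(a,a'',\lambda)&\le\bar q(a,a',\lambda)+\bar q(a',a'',\lambda).\end{aligned}\tag{3}$$

**Frames.** The other variables belong to *frames*, which form a forest. A frame $\nu$ has a *width* $\Lambda_\nu$, which is a power of $K$, and a counter $i_\nu$. It is a *leaf* if $\Lambda_\nu=1$ or $i_\nu=i^*$. We omit $\nu$ when it is clear.

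Each frame has a potential $g$ on $X$ and a pseudometric $z$ on $X$. It also has nonnegative variables $m(v,\ell)$ and $b(v,\ell)$ for $\ell_v^0\le\ell\le\ell_v^1$. These measure the frame's use of $v$ when $L_v\le\ell$ and when $L_v>\ell$, respectively. We require
$$|g(a)-g(a')|\le z(a,a'),\qquad z\equiv0\ \text{ if }\Lambda=1,\tag{4}$$
$$z(a,a')\le m(v,\ell)+\Lambda\,b(v,\ell)\quad\text{for }a,a'\in X_v.\tag{5}$$

**Centers.** A non-leaf frame has a list of *centers*, each labeled by a nonempty set $C\subseteq X$. Every center has two child frames. The *inner* child has width $\Lambda/K$ and counter $i$. The *outer* child has width $\Lambda$ and counter $i+1$. Their variables carry the subscripts "in" and "out".

Every center also has variables $z(C,a)$, which must extend $z$ to a pseudometric with one extra element $C$. We require
$$z(C,a)\le\frac8{|C|}\sum_{c\in C'}z(c,a)\quad\text{for }C'\subseteq C,\ |C'|\ge\tfrac34|C|,\tag{6}$$
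$$g_{\rm in}(a)+g_{\rm out}(a)/K=g(a)+\eta\,z(C,a),\tag{7}$$
$$m_{\rm in}+m_{\rm out}/K\le(1+2\eta)m,\qquad b_{\rm in}+b_{\rm out}/K\le(1+2\eta)b,\tag{8}$$
$$m_{\rm out}(v,\ell)\le\frac{2K^3\ell}{\Lambda}\big(z(C,a)+m(v,\ell)\big)\quad\text{for }a\in X_v.\tag{9}$$
Constraint (8) is imposed for every $(v,\ell)$.

**Roots.** There is a root $(o,k,j)$ for each $o\in X$, $0\le k\le k^*$ and $0\le j<J$. Put
$$\mu=K^k,\qquad\tau=(I+1)\mu,\qquad\Phi=(2-\pi)\mu.$$
The root has width $K\mu$ and counter 0, and it satisfies
$$\Phi\,q(o,a,(j+1)\tau)\le p\,g(a)\le\Phi\,q(o,a,j\tau),\tag{10}$$
$$p\,m(v,\ell)\le\ell\big(2\pi+2p\,g(a)/\mu+y_v(\mu)\big)\quad\text{for }a\in X_v,\tag{11}$$
$$p\,b(v,\ell)\le\Gamma\,y_v(\ell).\tag{12}$$
Every frame has depth at most $h$. Write $h_\nu=h-\operatorname{depth}(\nu)$.

**Lemma 1.** *If $B\ge B^*$, the program is feasible for every choice of centers.*

*Proof.* Take a valid $L$ of cost at most $B$ with $\ell_v^0\le L_v\le\ell_v^1$. The intended values of $y$ and $q$ satisfy (1)–(3).

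Fix a root $(o,k,j)$. Map the points into the axis $[0,K\mu]$ by
$$\sigma(a)=\min\{(D(o,a)-j\tau)^+,\ \tau\}.$$
The values of $\sigma$ are integers. The smallest interval $\operatorname{sp}(v)$ containing $\sigma(X_v)$ has length at most $L_v$.

For a frame of width $\Lambda$, partition the axis into *big*, *medium* and *small* cells of lengths $\Lambda$, $\Lambda/K$ and $\Lambda/K^2$. Its *grid points* are the multiples of $\Lambda$. We construct a weight $w\ge0$ and a continuous piecewise linear function $\phi$ on the axis with two properties.

- **(P1)** Each medium cell has at most $5i_\nu$ *dead* small cells, on which $w=0$. On its other small cells, called *live*, $w$ takes one common value.
- **(P2)** We have $|\phi'|\le w$ almost everywhere, and $\phi$ has the same value at all grid points.

Let $\rho_0(x)$ be the least integral of $w$ over an interval joining $x$ to a grid point. Put
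$$\rho(x,x')=\min\Big\{\Big|\int_x^{x'}w\Big|,\ \rho_0(x)+\rho_0(x')\Big\}.$$
This is the pseudometric obtained by identifying all grid points, and $\phi$ is 1-Lipschitz for it. With $A=K^{i_\nu}/p$, assign
$$g(a)=A\phi(\sigma(a)),\qquad z(a,a')=A\rho(\sigma(a),\sigma(a')),\qquad m(v,\ell)=A\,\mathbf 1[L_v\le\ell]\int_{\operatorname{sp}(v)}w.$$
Then (4) holds. In particular, if $\Lambda=1$, every value of $\sigma$ is a grid point and $z$ vanishes.

*The root.* Let $w=\min\{1,2^r\pi\}$ on $[r\mu,(r+1)\mu)$, with no dead cells, and let $\phi=\rho_0$. Since $w$ is nondecreasing and $\tau\le K\mu/2$, we have $\phi(x)=\int_0^xw$ on $[0,\tau]$. Thus $\phi(\tau)=\Phi$, which gives (10).

On $[0,\tau]$ we have $w(x)\le\pi+\phi(x)/\mu$. If $L_v\le\mu$, then $w\le2w(\sigma(a))$ throughout $\operatorname{sp}(v)$ for every $a\in X_v$. Otherwise $w\le1=y_v(\mu)$. This gives (11).

*Placing a center.* For $a\in X$, let $r(a)$ be the least radius of a closed $z$-ball around $a$ containing more than half of $C$. Choose $a^*$ minimizing $r$, and set $z(C,\cdot)=z(a^*,\cdot)$. Two such balls intersect, so $z(C,a)\le2r(a)$.

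At least half of $C$ lies at distance at least $r(a)$ from $a$. Each set $C'$ in (6) contains at least $|C|/4$ of these points. This proves (6).

*Splitting.* Put $x^*=\sigma(a^*)$ and $\hat\phi=\phi+\eta\rho(x^*,\cdot)$. Then $|\hat\phi'|\le(1+\eta)w$, and $\hat\phi$ is constant on the grid points.

In each medium cell, select the first and last live cells. In the medium cell containing $x^*$, also select the small cell containing $x^*$ if it is live, and the nearest live cell on each side of it, where these exist. Let $Z$ be the union of the selected cells. Each medium cell has at most five selected cells and at least $K-5h\ge K/2$ other live cells.

Define $\phi_{\rm in}(0)=0$. Let $\phi_{\rm in}'=\hat\phi'$ on $Z$, and let $\phi_{\rm in}'=0$ on dead cells. On the rest of each medium cell, let $\phi_{\rm in}'$ be the constant that makes its integral over that medium cell zero. This constant is at most $(1+\eta)(10/K)w$ in absolute value. Set $\phi_{\rm out}=\hat\phi-\phi_{\rm in}$ and
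$$w_{\rm in}=(1+\eta)\Big(\mathbf 1_Z+\frac{10}K\mathbf 1_{Z^c}\Big)w,\qquad w_{\rm out}=(1+\eta)\Big(1+\frac{10}K\Big)\mathbf 1_{Z^c}\,w.$$

In the outer child, the selected cells join the dead cells. In the inner child, the weight is constant on each of that child's medium cells, so no cell is dead. Moreover, $\phi_{\rm in}$ vanishes at all multiples of $\Lambda/K$. Both children therefore satisfy (P1) and (P2), and (7) holds. We also have
$$w_{\rm in}+w_{\rm out}\le(1+2\eta)w.\tag{13}$$
This gives (8) for $m$. It also gives $w\le(1+2\eta)^h\le2$ in every frame.

Suppose $w_{\rm out}(x)>0$. A whole selected cell of the medium cell of $x$ lies between $x$ and any grid point, and one lies between $x$ and $x^*$. Hence $\rho(x,x^*)\ge w(x)\Lambda/K^2$, and so
$$w_{\rm out}(x)\le2K^2\rho(x,x^*)/\Lambda.$$
For $x\in\operatorname{sp}(v)$ and $a\in X_v$, we have $\rho(x,x^*)\le\rho(\sigma(a),x^*)+\int_{\operatorname{sp}(v)}w$. If $L_v\le\ell$, integrating over $\operatorname{sp}(v)$ and multiplying by $KA$ proves (9). Otherwise the left side of (9) is zero.

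*The variables $b$.* If $L_v\le\ell$, set $b(v,\ell)=0$. Then (5) follows from the definition of $m$. This covers all nodes with constant functions.

If $L_v>\ell$, we use the following definition throughout the tree, according to which term attains $\Gamma$. Note that $\rho_0(x)$ is at most half the integral of $w$ over the big cell of $x$.

If $\Gamma=2^{h+1}$, set $b(v,\ell)=A2^{h_\nu+1}$. Since $\rho\le2\Lambda$, constraint (5) holds. Constraints (8) and (12) are immediate.

Otherwise set $b(v,\ell)=A\int w\kappa_v$, where
$$\kappa_v(x)=\sum_{r=0}^{k+1}K^{-r}\,\mathbf 1\big[\,|x-\sigma(a)|\le K^r\text{ for some }a\in X_v\big].$$
On each big cell meeting $\sigma(X_v)$ we have $\kappa_v\ge1/\Lambda$, which gives (5). The function $\kappa_v$ is the same in all frames of the tree, so (13) gives (8). At the root, $w\le1$ and $\int\kappa_v\le2(k+2)|X_v|\le2h(\Delta+1)$. This gives (12). ∎

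### B. Lazy generation

The rounding needs a center near each point it handles. Adding centers changes the program, and its next solution may move the points away again. We control this movement through the objective.

For a frame, put $R=\Lambda/K^4$. Each frame has a *domain* $U\subseteq X$, which is $X$ for a root and initially empty otherwise. Each center is *active* or *retired*, and has a radius $r_C\in[\eta R,R/3]$. A solution is *closed* if every non-leaf frame satisfies the following.

- **(C1)** Every $a\in U$ has an active center $C$ with $z(C,a)\le r_C$.
- **(C2)** If $C$ is active, $a\in U$ and $z(C,a)\le3r_C$, then $a$ lies in the domains of both children of $C$.

A frame has a *capacity* $N_\nu$, equal to $N$ for a root, and a weight $\omega_\nu=N_\nu^6K^{h_\nu}$. Its centers belong to classes $j=0,\dots,j^*$, where $j^*=\lceil\log\log N\rceil$. Put
$$M_j=2^{2^j},\qquad t_j=N_\nu/M_j^2,\qquad \varrho_j=2^{-11(j+1)}R.$$
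By the choice of $\eta$, all $\varrho_j$ are at least $\eta R$. Each class of each frame runs in its own *epochs*, the first of which begins when the frame is created.

A non-leaf frame has a *tracker* for each ordered pair $(a,a')\in U^2$ and each threshold $\theta\in\{R,R/2,\dots,\eta R\}$. There are $n_\theta=1+\log(1/\eta)$ thresholds. A tracker is *off* when created. Let $\chi=1$ if it is off and $\chi=2$ if it is on. The objective is the convex piecewise linear function
$$\Psi=\sum_\nu\frac{\omega_\nu}{N_\nu^2}\sum_{\text{trackers of }\nu}\big(\chi-z_\nu(a,a')/\theta\big)^+.$$

**Algorithm 1: Potential Listing.** Begin with the roots and repeat the following steps.

1. Minimize $\Psi$ subject to the current program. If the program is infeasible, reject $B$.
2. Switch on each off tracker with $z<\theta$. Switch off each on tracker with $z>2\theta$.
3. For each frame and class $j$, count the switches in that frame during the current epoch. If there are at least $t_j^2/8$, retire the centers of that class and begin a new epoch.
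4. If the solution is closed, return it. Otherwise make one repair.
   - For a violation of (C2), add the point to the domains of both children.
   - For a violation of (C1) at $a$, take the least $j$ for which $C=\{c\in U:z(a,c)\le\varrho_j\}$ has at least $t_j$ points. Add $C$ as a new active center of class $j$, with $r_C=65\varrho_j$. Give its children capacity $2N_\nu/M_j$.

Retired centers and their descendants stay in the program. The class in Step 4 exists because $t_{j^*}\le1$. If that class has $j\ge1$, its minimality gives
$$1\le\big|\{c\in U:z(a,c)\le\varrho_{j-1}\}\big|<t_{j-1}=N_\nu/M_j.\tag{14}$$
In particular, all capacities lie between 1 and $N$.

**Lemma 2.** *Every domain has at most $N_\nu$ points. In each epoch of class $j$, a frame creates at most $2M_j^2$ centers of that class.*

*Proof.* We use induction on depth. Assume $|U|\le N_\nu$, fix an epoch of class $j$, and write $t=t_j$ and $\varrho=\varrho_j$. All times below are executions of Step 4 in this epoch.

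Call an ordered pair *quiet* if none of its trackers has switched so far in the epoch. Suppose a quiet pair has, at some time, been in $U^2$ with distance at most $x\in[\eta R,R/2]$. Its tracker with $\theta\in(x,2x]$ was then on, so it has been on throughout the epoch. The pair has therefore been in $U^2$, with distance at most $4x$, at all times so far.

Call a point $a$ *noisy* if at least $t/4$ pairs $(a,\cdot)$ are not quiet. The set of noisy points only grows during the epoch. By Step 3, it has fewer than $t/2$ elements.

Let $C$ be a center of this epoch, and let $c\in C$ not be noisy. When $C$ was created, its diameter was at most $2\varrho$. Hence now
$$z(c,c')\le8\varrho\ \text{ for at least }\tfrac34|C|\text{ points }c'\in C,\qquad z(C,c)\le64\varrho,\tag{15}$$
where the second inequality follows from (6).

If a later center of the epoch, created around $a$, contained such a point $c$, then $z(C,a)\le65\varrho$. The point $a$ would not violate (C1). So a new center meets the earlier ones only in noisy points, and it contributes more than $t/2$ new points. There are thus at most $2N_\nu/t=2M_j^2$ centers.

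It remains to bound the children's domains. For $j=0$ their capacity is $N_\nu$, so assume $j\ge1$. Suppose $a'$ is added to the children of $C$. Then $z(C,a')\le195\varrho$. Some point of $C$ is not noisy, so by (15) at least $\frac34|C|$ points $c'\in C$ satisfy $z(a',c')\le267\varrho$.

If $a'$ is not noisy, one of these pairs $(a',c')$ is quiet. When $C$ was created around $a$, the point $a'$ was therefore in $U$ and within $1069\varrho\le\varrho_{j-1}$ of $a$. By (14), fewer than $N_\nu/M_j$ points have this property. Adding the noisy points gives fewer than $N_\nu/M_j+t/2\le2N_\nu/M_j$ points. ∎

**Theorem 2.** *Algorithm 1 runs in polynomial time and creates $N^{O(1)}$ frames. If $B\ge B^*$, it returns a closed solution.*

*Proof.* Let $\Omega$ be the total weight of the frames created so far. By Lemma 2, $0\le\Psi\le2n_\theta\Omega$.

Step 4 cannot decrease the minimum of $\Psi$, because it extends the program and adds nonnegative terms. Now consider Step 2 in a neighborhood of the current solution. Switching a tracker on adds the constant $\omega_\nu/N_\nu^2$ to $\Psi$, and switching one off changes nothing. The current solution remains a local minimizer, and hence a global one by convexity. So each switch to on raises the minimum by $\omega_\nu/N_\nu^2$.

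Let $s_\nu$ count all switches in frame $\nu$. Trackers start off, so at least half of the switches are to on. Therefore
$$\sum_\nu\omega_\nu s_\nu/N_\nu^2\le4n_\theta\Omega.$$

Class $j$ of frame $\nu$ has at most $1+8s_\nu M_j^4/N_\nu^2$ epochs. Each epoch creates at most $4M_j^2$ children, each of weight $64\omega_\nu/(KM_j^6)$. If $\Omega_0$ is the weight of the roots, then
$$\Omega\le\Omega_0+\frac{256(j^*+1)}K\sum_\nu\omega_\nu\Big(1+\frac{8s_\nu}{N_\nu^2}\Big)\le\Omega_0+\frac{256(j^*+1)(1+32n_\theta)}K\,\Omega.$$
The last coefficient is at most $1/2$. Thus $\Omega\le2\Omega_0\le2NhJ\cdot N^6K^h=N^{O(1)}$ at all times.

Each repair creates a frame or enlarges a domain, so there are at most $\sum_\nu(N_\nu+1)\le2\Omega$ repairs. Each program has polynomially many variables and coefficients of polynomial length. Its only exponential family of constraints is (6), which can be separated by sorting. The ellipsoid method therefore solves it in polynomial time. By Lemma 1, a budget $B\ge B^*$ is never rejected. ∎

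## V. Potential Rounding Oracle

Fix a closed solution. In this section, all centers are active. We first round one potential and then combine the rounded potentials.

### A. Staircase rounding

For a frame, put $H=R/K=\Lambda/K^5$ and $\delta=H/\eta=\eta^3R$. The following procedure returns a potential $\tilde g$ on the domain $U$. All its random choices are independent.

**Algorithm 2: Staircase Rounding.** At a leaf, return $g$. Otherwise proceed as follows.

1. For each center $C$, round both children.
2. For each $C$, draw an exponential variable $\beta_C$ of mean $\eta^2R$, conditioned on $\beta_C\le\eta R$.
3. For each $C$, draw $\zeta_C$ uniformly from $[0,KH)$ and define
$$\psi_C(x)=\int_0^x\mathbf 1\big[(x'-\zeta_C)\bmod KH<H\big]\,dx'.$$
4. For $a\in U$, return $\tilde g(a)=\min\{F_C(a):z(C,a)\le3r_C\}$, where
$$F_C(a)=\tilde g_{\rm in}(a)+\psi_C\big(\tilde g_{\rm out}(a)\big)-\eta(r_C+\beta_C).$$

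Conditions (C1) and (C2) make Step 4 well defined. Write $u_C(a)=z(C,a)-r_C-\beta_C$, and let $u(a)$ be the minimum of $u_C(a)$ over all centers. These functions are 1-Lipschitz for $z$.

**Lemma 3.** *In every frame, $|\tilde g-g|\le R$ on $U$. In a non-leaf frame, for $a\in U$ and $z(C,a)\le3r_C$,*
$$|F_C(a)-g(a)-\eta u_C(a)|\le3H,\qquad|\tilde g(a)-g(a)-\eta u(a)|\le3H.\tag{16}$$

*Proof.* There is no error at a leaf. By induction, the inner child has error at most $H$, and the outer child has error at most $R=KH$. Since $|\psi_C(x)-x/K|\le H$, equation (7) gives the first bound in (16).

By (C1), $-R\le u(a)\le0$. A center with $z(C,a)>3r_C$ has $u_C(a)>0$, so it does not attain $u(a)$. Taking minima gives the second bound. Finally, $3H+\eta R\le R$. ∎

The rounded potential is thus always close to the fractional one. The next theorem bounds the length it demands from a node.

**Theorem 3.** *Fix a root, a node $v$ and a level $\ell\in[\ell_v^0,\ell_v^1]$. If $m(v,\ell)\le\ell$ at this root, then*
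$$\Pr\big[\operatorname{osc}_v\tilde g>2\ell/\eta^2\big]\le K^6\,b(v,\ell)+N^{-3}.$$

*Proof.* We omit the arguments $(v,\ell)$ and write $\ell'=\ell/\eta^2$.

Call a frame *terminal* if it is a leaf or if $m+\Lambda b>\delta$. Call the root *relevant*. In a relevant non-terminal frame, call the children of $C$ relevant if $z(C,a)\le3r_C$ for all $a\in X_v$. Only relevant frames are considered below. By (C2), their domains contain $X_v$, so we may put $W_\nu=\operatorname{osc}_v\tilde g_\nu$.

For a relevant outer child, (9) gives $m_{\rm out}\le2K^3\ell\cdot2R/\Lambda\le\ell$. For an inner child, (8) gives $m_{\rm in}\le(1+2\eta)m$. Hence
$$m_\nu\le2\ell\quad\text{in every relevant frame.}\tag{17}$$

In a terminal frame,
$$W\le2(m+\Lambda b).\tag{18}$$
At a leaf this follows from (4) and (5). Otherwise (16) gives $W\le(1+\eta)(m+\Lambda b)+6H$, and $H=\eta\delta<\eta(m+\Lambda b)$.

*The centers that matter.* In a non-terminal frame, $X_v$ has $z$-diameter at most $\delta$. Fix $a_0\in X_v$ and put
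$$\mathcal R=\{C:u_C(a_0)\le u(a_0)+8\delta\}.$$
For $C\in\mathcal R$ and $a\in X_v$, we have $z(C,a)\le r_C+\beta_C+9\delta\le3r_C$. So the children of $C$ are relevant.

By (16), a center attaining $\tilde g(a)$ has $u_C(a)\le u(a)+6\delta$, and hence lies in $\mathcal R$. Therefore $\tilde g=\min_{C\in\mathcal R}F_C$ on $X_v$. It follows that
$$W\le\sum_{C\in\mathcal R}\big(W_{\rm in}+\xi_CW_{\rm out}\big),\tag{19}$$
where $\xi_C=\operatorname{osc}_v(\psi_C\circ\tilde g_{\rm out})/W_{\rm out}$, with $\xi_C=0$ if $W_{\rm out}=0$. Given all random choices in the children, the uniform choice of $\zeta_C$ yields
$$0\le\xi_C\le1,\qquad\mathbb E\,\xi_C\le\frac1K,\qquad\Pr[\xi_C>0]\le\frac{1+W_{\rm out}/H}K.\tag{20}$$

The set $\mathcal R$ depends only on the frame's own shifts $\beta_C$. For every integer $t\ge1$,
$$\Pr[|\mathcal R|>t]\le2(8\eta)^t.$$
This is the tie bound of [12], and we recall its proof. First ignore the conditioning in Step 2. Condition on the $(t+1)$-st smallest value of $u_C(a_0)$ and on which $t$ centers lie below it. By memorylessness, their gaps to this value are independent and stochastically dominate exponentials of mean $\eta^2R$. All $t$ gaps are at most $8\delta$ with probability at most $(8\eta)^t$. The event on which Step 2 conditions has probability at least $1-N^{O(1)}e^{-1/\eta}\ge1/2$, which accounts for the factor 2.

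Summing this tail gives, for $0\le x\le8\eta$,
$$\mathbb E|\mathcal R|\le1+20\eta,\qquad \mathbb E\,e^{x|\mathcal R|}=1+(e^x-1)\sum_{t\ge0}e^{xt}\Pr[|\mathcal R|>t]\le1+(1+30\eta)x.\tag{21}$$
Put $\gamma=1+40\eta$, so that $\gamma^h\le4/3$.

*Three parts of the oscillation.* Call a frame *coarse* if $\eta H\ge\ell'$, and *fine* otherwise. Descendants of fine frames are fine. We define nonnegative variables $W^{(0)},W^{(1)},W^{(2)}$ as follows.

- At a leaf of width 1, all three are zero.
- At any other terminal frame, $W^{(0)}=2m$. The amount $2\Lambda b$ is assigned to $W^{(1)}$ if the frame is fine and to $W^{(2)}$ if it is coarse. The remaining variable is zero.
- At a non-terminal frame, $W^{(r)}=\sum_{C\in\mathcal R}(W^{(r)}_{\rm in}+\xi_CW^{(r)}_{\rm out})$ for $r=0,1,2$.

By (4), (18) and (19), we have $W\le W^{(0)}+W^{(1)}+W^{(2)}$.

*The first part.* If $\ell=0$, then $W^{(0)}=0$ by (17). Otherwise put $\alpha=\eta/\ell$. We show by induction that
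$$\mathbb E\exp(\alpha W_\nu^{(0)})\le1+3\gamma^{h_\nu}\alpha m_\nu.$$
At a terminal frame this holds because $2\alpha m\le4\eta$.

At a non-terminal frame, convexity gives $e^{\xi x}\le1+\xi(e^x-1)$ for $\xi\in[0,1]$. By (20), (8) and the independence of the two children, each possible summand satisfies
$$\mathbb E\exp\big(\alpha(W^{(0)}_{\rm in}+\xi_CW^{(0)}_{\rm out})\big)\le e^x,\qquad x=3\gamma^{h_\nu-1}\alpha(1+2\eta)m_\nu\le8\eta.$$
The summands are independent of each other and of $\mathcal R$. So (21) completes the induction.

In particular, $\mathbb E\exp(\alpha W^{(0)})\le2$. For every $\ell\ge0$ we obtain
$$\Pr[W^{(0)}>\ell']\le2e^{-1/\eta},\qquad\mathbb E(W^{(0)}-\ell')^+\le2\eta\ell'e^{-1/\eta}.\tag{22}$$

*The second part.* Widths do not increase down the tree, and a fine frame has width less than $K^5\ell'/\eta$. By (8), (20) and (21), each stage multiplies a bound proportional to $b$ by at most $\gamma$. Since $2\gamma^h\le3$,
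$$\mathbb E\big(W^{(1)}_\nu+W^{(2)}_\nu\big)\le3\Lambda_\nu b_\nu,\qquad\mathbb E\,W_\nu^{(1)}\le3K^5\ell'b_\nu/\eta.\tag{23}$$
Thus $\Pr[W^{(1)}>\ell']\le3K^5b/\eta$. This also holds for $\ell=0$, because then no frame is fine.

*The third part.* We show by induction that
$$\Pr[W_\nu^{(2)}>0]\le4K^5(h_\nu+1)\gamma^{h_\nu}b_\nu+3^{h_\nu}K^{i_\nu-i^*}.\tag{24}$$
The left side is zero in fine frames and in leaves of width 1. The right side is at least 1 when $i_\nu=i^*$. In any other coarse terminal frame, $m\le2\ell\le\delta/2$. Hence $\Lambda b\ge\delta/2\ge H$, so $K^5b\ge1$ and (24) holds.

Now take a coarse non-terminal frame. Its outer children have the same $H$, and
$$W_{\rm out}\le\eta H+(W^{(0)}_{\rm out}-\ell')^++W^{(1)}_{\rm out}+W^{(2)}_{\rm out}.$$
By (20), (22) and (23),
$$\Pr[\xi_CW^{(2)}_{\rm out}>0]\le\frac1K\Big((1+\eta)\Pr[W^{(2)}_{\rm out}>0]+3K^5b_{\rm out}+N^{-5}\Big).$$
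Add the bound for the inner child and take a union bound over $\mathcal R$. Using the induction hypothesis, (8), (21) and $N^{-5}\le K^{-i^*}$, we get
$$\Pr[W_\nu^{(2)}>0]\le\big(4h_\nu\gamma^{h_\nu}+3\gamma\big)K^5b_\nu+\gamma\big(2\cdot3^{h_\nu-1}+1/K\big)K^{i_\nu-i^*}.$$
This implies (24).

At the root, the three estimates together give
$$\Pr[W>2\ell']\le2e^{-1/\eta}+\frac{3K^5b}\eta+6K^5(h+1)b+3^hN^{-4}\le K^6b+N^{-3}.\qquad∎$$

### B. Multiscale interdiction

We now choose which roots to round and which nodes pay for each of them. At scale $k$, with $\mu,\tau,\Phi$ as in Section IV, define
$$\mathcal B(o,j)=\{a\in X:q(o,a,j\tau)\le j\pi\},\qquad 0\le j\le J.$$
These sets increase with $j$, and they all contain $o$.

**Algorithm 3: Multiscale Interdiction.** Start with $\tilde L_v=\max\{\ell_v^0,\ \min\{\ell:y_v(\ell)\le\pi\}\}$. For each $k=0,\dots,k^*$, mark all nodes uncaptured and process the points $o\in X$ in a fixed order, as follows.

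1. Draw an integer $j\ge0$ with $\Pr[j\ge r]=2^{-r}$. If $j\ge J$, abort.
2. Round the root $(o,k,j)$ by Algorithm 2. Let $g$ and $\tilde g$ be its fractional and rounded potentials.
3. *Charge* each uncaptured node $v$ that has $y_v(\mu)\le\pi$ and a point $a\in X_v$ with $p\,g(a)<(j+1)\pi\Phi$. Charging raises $\tilde L_v$ to $\lceil\frac{\eta^2}2\operatorname{osc}_v\tilde g\rceil$ if it is smaller.
4. Mark as captured each node $v$ for which $X_v$ meets $\mathcal B(o,j)$.

At the end, abort if $\tilde L_v>\ell_v^1$ for some $v$. Otherwise return $\tilde L$.

**Lemma 4.** *With probability at least $1/2$, Algorithm 3 returns a vector of cost $O(K^{10}\Gamma B/\varepsilon)$.*

*Proof.* Fix a scale and a node $v$. For a point $o$, let $j_0$ be the least index for which $X_v$ meets $\mathcal B(o,j_0)$, or $J$ if there is none. If $j\ge j_0$, then $v$ is captured or the run aborts. By (10), $v$ can be charged only if $j\ge j_0-1$, and this event is at most twice as likely. So $v$ is charged at most twice per scale in expectation.

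When $v$ is charged, (11) gives $p\,m(v,\ell)\le\ell(3\pi+4J\pi)=p\ell$. Theorem 3 therefore applies. Whether $v$ is charged does not depend on the random choices of Algorithm 2.

Let $\tilde L$ be the vector when the run stops. By (12), for $\ell_v^0\le\ell\le\ell_v^1$,
$$\Pr[\tilde L_v>\ell]\le\frac{y_v(\ell)}\pi+2h\Big(\frac{K^6\Gamma y_v(\ell)}p+N^{-3}\Big)\le\frac{K^{10}\Gamma}\varepsilon\,y_v(\ell)+N^{-2}.$$
Since $y_v(\ell_v^1)=0$, the final test fails with probability at most $1/N$. Step 1 causes an abort with probability at most $hN2^{-J}\le1/N$.

By (1), the vector with entries $\min\{\tilde L_v,\ell_v^1\}$ has expected cost at most $K^{10}\Gamma B/\varepsilon+B/N$. Markov's inequality finishes the proof. ∎

For the next two lemmas, fix a run that does not abort. Put $\lambda_k=2J(I+1)K^k$ and $X_P=\bigcup_{v\in P}X_v$.

**Lemma 5.** *Let $0\le k\le k^*$, and let $P$ be a path with $\tilde L(P)<K^{k-1}$. Then $q(a,a',\lambda_k)\le2J\pi$ for all $a,a'\in X_P$.*

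*Proof.* Every node of $P$ has $y_v(\mu)\le\pi$, since otherwise its initial level would exceed $\mu$.

Let $o$ be the first point at scale $k$ that captures a node of $P$, and let $j$ be its draw. Such a point exists because $v\in X_v\cap\mathcal B(v,0)$. Some $a_0\in X_P$ lies in $\mathcal B(o,j)$, so $p\,g(a_0)\le j\pi\Phi$ by (10).

Suppose a point of $X_P$ has $p\,g\ge(j+1)\pi\Phi$. Move toward it along $P$ through points $a_0,a_1,\dots$, where each step stays within one set $X_v$ and no node is used twice. Stop at the first point $a_r$ with $p\,g(a_r)\ge(j+1)\pi\Phi$. Every node used was charged when $o$ was processed. By Lemma 3, with $R=\mu/K^3$,
$$\tilde L(P)\ge\frac{\eta^2}2\big(\tilde g(a_r)-\tilde g(a_0)\big)\ge\frac{\eta^2}2\Big(\frac\mu{4J+3}-\frac{2\mu}{K^3}\Big)\ge\frac\mu K.$$
This contradicts the assumption.

Thus $p\,g<(j+1)\pi\Phi$ on $X_P$. By (10), $X_P\subseteq\mathcal B(o,j+1)\subseteq\mathcal B(o,J)$. The first inequality of (3), applied through $o$, gives the claim. ∎

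Lemma 5 loses a polynomial in $K$ in length, but the probability $2J\pi$ is small enough to compensate. This reduces the final loss to $\varepsilon$.

**Lemma 6.** *Every simple path $P$ joining a pair $(s,t)\in S$ has $\tilde L(P)\ge(1-\varepsilon/2)Q$.*

*Proof.* Assume $\tilde L(P)\le Q$. A *segment* is a run of consecutive nodes of $P$. Its *ends* are the edges by which $P$ enters and leaves it, with the points $s$ and $t$ used at the extremes. For a segment $Y$, write $q(Y,\lambda)$ and $\bar q(Y,\lambda)$ for the values at its ends.

Let $\mathcal P_{-1}$ be the partition of $P$ into single nodes. For $k=0,\dots,k^*$, form $\mathcal P_k$ from $\mathcal P_{k-1}$ by merging two adjacent segments whenever their union has total level less than $K^{k-1}$. Each segment of $\mathcal P_k$ is a single node or has total level less than $K^{k-1}$. When no merge remains,
$$|\mathcal P_k|\le1+2Q/K^{k-1}\le3Q/K^{k-1}.$$

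Put $Z_k=\sum_{Y\in\mathcal P_k}\bar q(Y,\lambda_{k+1})$. For a single node $v$, constraint (2) and the initial levels give $q(\{v\},\lambda)\le\mathbf 1[\lambda<\tilde L_v]+\pi$. Hence
$$Z_{-1}\le\sum_{v\in P}\min\{\tilde L_v,\lambda_0\}+n\pi\lambda_0.$$

For every other segment $Y\in\mathcal P_k$, Lemma 5 gives $q(Y,\lambda)\le2J\pi$ when $\lambda\ge\lambda_k$. The triangle inequality for $\bar q$ gives $\sum_{Y\in\mathcal P_k}\bar q(Y,\lambda_k)\le Z_{k-1}$. Adding the terms with $\lambda_k\le\lambda<\lambda_{k+1}$, we obtain
$$Z_k\le Z_{k-1}+\sum_{v\in P}\big(\min\{\tilde L_v,\lambda_{k+1}\}-\min\{\tilde L_v,\lambda_k\}\big)+6J\lambda_0K^2\pi Q.$$

Since $\lambda_{k^*+1}\ge Q$, constraints (2) and (3) give $Z_{k^*}\ge Q$. Summing over $k$ yields
$$Q\le\tilde L(P)+n\pi\lambda_0+6hJ\lambda_0K^2\pi Q.$$
Finally, $\pi\le\varepsilon/K^3$ and $hJ\lambda_0=O(\log^4N)$. The last two terms therefore total at most $\varepsilon Q/2$. ∎

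**Proof of Theorem 1.** Suppose first that $\varepsilon<1/n$. Find the least value $c$ among the costs $c_v(\ell)$ for which giving each node its largest level of cost at most $c$ is valid. Then $c\le B^*$, so this vector costs at most $nB^*\le2\,\mathrm{OPT}/\varepsilon$. We may thus assume $\varepsilon\ge1/n$, so that $\log N=O(\log n)$.

Try every finite budget $B=2^rc_v(\ell)$ with $0\le r\le\lceil\log n\rceil$. One of these lies in $[B^*,2B^*]$. For each budget, run Algorithm 1. If it returns a solution, run Algorithm 3 independently $n$ times. Keep the cheapest vector returned, and output $x_v=c_v(\tilde L_v)$.

By Theorem 2, the running time is polynomial. By Lemma 6, any output is $\varepsilon$-feasible. By Lemma 4, with probability at least $1-2^{-n}$ there is an output, and its cost is $O(K^{10}\Gamma/\varepsilon)\cdot\mathrm{OPT}$.

It remains to choose $\eta$.

- Let $1/\eta$ be the least power of two that is at least $\log^{12}N$. Then $K=O(\log^{48}N)$ and $\Gamma=O(\Delta\log N)$. The ratio is $O(\varepsilon^{-1}\Delta\log^{481}n)$.
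- Let $1/\eta=2^{\lceil\sqrt{\log N}\rceil}$. Then $h=O(\sqrt{\log N})$ and $\Gamma\le2^{h+1}$. The ratio is $\varepsilon^{-1}2^{O(\sqrt{\log n})}$.

Running both choices and keeping the cheaper vector proves the theorem. ∎

## VI. Conclusion

In undirected networks, all target distances can be raised to $(1-\varepsilon)T$ with a cost ratio that does not depend on the number of short paths, their hop counts or the number of pairs. For fixed $\varepsilon$, the ratio is subpolynomial in general. It is polylogarithmic for impacts on links or on nodes of bounded degree.

We have not proved a polylogarithmic ratio for nodes of unbounded degree. The degree enters only through the variables $b$ in Lemma 1, where one node may be used by many frames at once. Removing this dependence, and lowering the exponents enough for practical use, remain open.
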